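# Beckmann's Traffic Equilibrium Problem Can Be Solved to High Accuracy in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of the normal equilibrium of de Palma and Nesterov in a directed network with $A$ arcs, $k$ origins and a constant demand for any number of origin-destination pairs. The travel costs are built from nonnegative nondecreasing functions of the arc flows, or of sparse nonnegative combinations of these flows. The functions may be discontinuous and unbounded. If the demand can be routed strictly within the capacities, a randomized method finds an $\epsilon$-equilibrium in $\sqrt k\,A^{2.49}$ real arithmetic operations. This bound omits a factor polylogarithmic in $A$, $1/\epsilon$, the magnitude of the data and the inverse capacity margin. Since $k\le A$, the exponent never exceeds $2.99$. To our knowledge, no subcubic bound was known for sparse networks with many origins, even for linear multicommodity flow. The result applies to signalized intersections, step tolls and limited capacities.

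## 1 Introduction

Beckmann, McGuire and Winsten (1956) showed that a traffic equilibrium minimizes a convex function. De Palma and Nesterov (1998) extended this formulation to costs which jump at toll thresholds, tend to infinity at capacity, or are coupled by traffic lights. Its solutions are their *normal equilibria*. Their paper ends with the question of computation: the space of path flows is far too large, and the problem must be solved in a smaller dimension.

For a sparse network the data have size $O(A^2)$, most of it in the trip table. We ask how many operations are needed if the accuracy may enter only through its logarithm. This excludes approximation schemes such as that of Madry (2010), whose cost is polynomial in $1/\epsilon$.

Most of what is known concerns linear costs with hard capacities. With one origin, almost linear time suffices (Chen et al. 2022). With two, the problem is already as hard as linear programming (Ding, Kyng and Zhang 2022). For $k$ origins in a sparse network there are three standard bounds, up to logarithmic factors.

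- General linear programming methods give $(kA)^{2.38}$ (Cohen, Lee and Song 2019). Lee, Song and Zhang (2019) extend this to separable convex problems with known barriers.
- The method of van den Brand and Zhang (2023), designed for dense networks, gives $k^{2.5}A^{2.38}$.
- Cutting plane methods in the space of arc prices give $A^3$ (Lee, Sidford and Wong 1st obtained this in 2015; see also Jiang et al. 2020). They make about $A$ iterations, each with $k$ shortest path trees and $A^2$ further operations.

We prove the bound $\sqrt k\,A^{2.49}$. For $k=\sqrt A$ it equals $A^{2.74}$, while each bound above is at least cubic. It remains subcubic when every node is an origin.

The obstacle is the following. A path-following method needs about $\sqrt{kA}$ short steps. Each step visits every origin and multiplies a vector by a dense matrix of order $A$. For $k$ close to $A$, either task alone leads to cubic time.

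We make $b\approx A^{0.011}$ short steps for the price of one. The nonlinear part of such a long step is a vector of $\ell_1$-norm at most $b^2$, so it can be found by an iteration which keeps only large entries. We compute these entries from a random low-rank substitute for the dense matrix. Its error is large in the Euclidean norm but small in every entry. A second random projection tells us which origins contain the large entries. All the dense work of the iteration can then be done in advance, by rectangular matrix products.

Several ingredients are borrowed:

- Interior-point methods which exploit the multicommodity structure were developed by Vaidya (1989), Kamath and Palmon (1995) and Castro (2000).
- Delayed updates and precomputed random projections come from Cohen, Lee and Song (2019) and Lee, Song and Zhang (2019).
- Maintaining a matrix by resampling its rows is due to Lee and Sidford (2015), building on Spielman and Srivastava (2011).
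- The exact form of our inner iteration is a splitting method for a barrier problem; compare Lin et al. (2021) and Pereira and Goulart (2026).
- The passage to linear costs follows ideas of Hochbaum and Shanthikumar (1990) and Adil et al. (2019).

Section 2 gives the model and the main theorem. Section 3 reduces it to a statement on linear programs. Section 4 describes the central path, Section 5 the long step, and Section 6 the updating of the dense matrix. Section 7 completes the proof, and Section 8 treats applications. The standard facts we use, (F1)–(F6), are stated in the Appendix.

## 2 Description of the model

The network is directed, the demand is constant, and every O/D pair is connected. We use the following notation:

$A$ – the number of arcs;

$k$ – the number of origins, so that $k\le A$;

$q^{o}_v$ – the demand from origin $o$ to node $v$;

$Q$ – the set of arc flows generated by path flows which meet the demand;

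$\ell_j(x)=\langle h_j,x\rangle$, $j=1,\dots,J$ – the *loads* of an arc flow $x$;

$\tau_j$ – the delay function of load $j$.

The travel cost operator and its Beckmann function are

$$T(x)=\sum_{j=1}^J\tau_j(\ell_j(x))\,h_j,\qquad f(x)=\sum_{j=1}^J\int_0^{\ell_j(x)}\tau_j(s)\,ds .$$

In the classical model the loads are the arc flows themselves. Let $\mathcal D$ be the set of $x\ge0$ at which all delays are finite, and let $f^*=\inf_{Q\cap\mathcal D}f$.

**Assumption 1**

*a) The vectors $h_j$ are nonnegative and nonzero, and together they have $O(A)$ nonzero entries.*

*b) Each $\tau_j:[0,\infty)\to[0,\infty]$ is nondecreasing and can be evaluated at any point.*

*c) A number $R\ge2$ is known which bounds the total demand and the entries of the $h_j$, and some $\bar x\in Q$ satisfies $\tau_j(\ell_j(\bar x)+1/R)\le R$ for all $j$.*

The flow $\bar x$ need not be known.

**Definition 1** *A flow $x\in Q\cap\mathcal D$ is an $\epsilon$-normal equilibrium if $\langle T(y),y-x\rangle\ge-\epsilon$ for all $y\in Q\cap\mathcal D$.*

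For $\epsilon=0$ this is the definition of de Palma and Nesterov, written in arc flows. By convexity $\langle T(y),y-x\rangle\ge f(y)-f(x)$, so it suffices to obtain $f(x)\le f^*+\epsilon$.

A list of paths could itself have cubic length. We therefore return an *origin-based flow*. It consists of an acyclic flow $x^o\ge0$ for each origin $o$, with net inflow $q^o_v$ at every node $v\ne o$. Such flows split into paths, so their sum belongs to $Q$.

We count operations on real numbers, including square roots, logarithms, exponentials and random draws. The symbol $\tilde O$ hides a fixed power of $\log(AR/\epsilon)$.

**Theorem 1** *Let Assumption 1 hold and let $0<\epsilon<1$. There is a randomized method which, with probability at least $0.99$, returns an origin-based flow whose sum $x$ lies in $\mathcal D$ and satisfies $f(x)\le f^*+\epsilon$. In particular, $x$ is an $\epsilon$-normal equilibrium. The method uses*

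$$\tilde O\big(\sqrt k\,A^{2.49}\big)$$

*operations and $O(A\log^2(AR/\epsilon))$ evaluations of the delay functions.*

## 3 Reduction to linear programming

### 3.1 Unbounded costs

All loads on $Q$ are at most $\Lambda=AR^2$. Put

$$V=J(\Lambda+1)R,\qquad \eta=\frac{\epsilon}{2RV},\qquad \Gamma=\frac{V+2}{\eta}.$$

Let $\hat\tau_j(s)=\min\{\Gamma,\tau_j(s+\eta)\}$ for $s\ge0$, and $\hat\tau_j(s)=0$ for $s<0$. Denote by $\hat f$ the Beckmann function of these bounded delays.

**Lemma 1** *If $x\in Q$ and $\hat f(x)\le\min_Q\hat f+\epsilon/2$, then $x\in\mathcal D$ and $f(x)\le f^*+\epsilon$.*

Proof:
For $y\in Q\cap\mathcal D$ let $y'=(1-\eta R)y+\eta R\bar x$. Then

$$\ell_j(y')+\eta=(1-\eta R)\,\ell_j(y)+\eta R\,(\ell_j(\bar x)+1/R).$$

Since $\int_0^\ell\hat\tau_j\le\int_0^{\ell+\eta}\tau_j$, convexity gives $\hat f(y')\le f(y)+\eta RV=f(y)+\epsilon/2$. Hence $\hat f(x)\le f^*+\epsilon\le V+1$.

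Suppose that $\tau_j(\ell_j(x))\ge\Gamma$. As $\tau_j(1/R)\le R<\Gamma$, we have $\ell_j(x)>\eta$, and $\hat\tau_j=\Gamma$ on $[\ell_j(x)-\eta,\ell_j(x)]$. This gives $\hat f(x)\ge V+2$, a contradiction. Thus $x\in\mathcal D$ and $\tau_j\le\hat\tau_j$ on $[0,\ell_j(x)]$ for every $j$, so $f(x)\le\hat f(x)$. □

### 3.2 Discontinuous costs

Let $\delta=\epsilon/(16J\Gamma)$. For $s\neq0$, let $[s]$ be the result of rounding $s$ away from zero to a number $\pm2^i\delta$ with integer $i\ge0$. Given $x^0\in Q$ with loads $\ell^0_j$, define

$$u(x)=\hat f(x^0)+\sum_j\int_0^{\ell_j(x)-\ell_j^0}\hat\tau_j(\ell^0_j+[s])\,ds .$$

**Lemma 2** *We have $u\ge\hat f$ and $\min_Qu\le\frac12\big(\hat f(x^0)+\min_Q\hat f\big)+\epsilon/16$.*

Proof:
The first claim follows from the monotonicity of $\hat\tau_j$. If $|s|\ge\delta/2$, then $[s]$ lies between $s$ and $2s$. Hence, for $\Delta$ of either sign,

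$$\int_0^{\Delta/2}\hat\tau_j(\ell_j^0+[s])\,ds\le\int_0^{\Delta/2}\hat\tau_j(\ell_j^0+2s)\,ds+\delta\Gamma=\frac12\int_{\ell_j^0}^{\ell_j^0+\Delta}\hat\tau_j(s)\,ds+\delta\Gamma .$$

Apply this at the midpoint of $x^0$ and a minimizer of $\hat f$. □

Suppose we minimize $u$ within $\epsilon/16$. Then an error $D$ in $\hat f$ is replaced by at most $D/2+\epsilon/8$. Starting from any assignment on trees, $O(\log(AR/\epsilon))$ rounds give the accuracy required in Lemma 1.

On $[0,\Lambda]$ each term of $u$ is convex, nondecreasing and piecewise linear, with $O(\log(AR/\epsilon))$ pieces. Each piece costs one evaluation. Therefore, on $Q$,

$$u(x)=\text{const}+\sum_{l=1}^d\alpha_l\max\{0,\ \ell_{j(l)}(x)-\gamma_l\},\tag{1}$$

where $d=\tilde O(A)$, $0\le\alpha_l\le\Gamma$ and $0\le\gamma_l\le\Lambda$.

### 3.3 The linear program

**Definition 2** *The problem*

$$\min\{\langle c,\xi\rangle:\ G^T\xi=g,\ \xi\ge0\},\qquad G=(E\ \ C),\tag{2}$$

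*is a* block network program *of size $(k,m,\kappa)$, where $m\ge\max\{k,20\}$, if:*

*(i) the rows of $G$ form at most $k$ blocks of at most $m$ rows each;*

*(ii) $E$ is block diagonal and has full column rank, and each of its rows has at most one entry $1$, at most one entry $-1$ and no other nonzero entry;*

*(iii) $C$ has $d\le m$ columns and at most $m$ nonzero entries in each block, and some $d$ rows of $G$ form the matrix $(0\ \ I)$;*

*(iv) the data are at most $\kappa$ in modulus, all $c_i\ge1/\kappa$, and $Gz\le c$ implies $\|z\|\le\kappa$.*

For this problem we put $\nu=m\kappa/\epsilon$, and $\tilde O$ hides a fixed power of $\log\nu$. "With high probability" means that the probability of failure is at most any prescribed constant power of $1/\nu$.

**Theorem 2** *For a block network program and $0<\epsilon<1$, one can find with high probability, in $\tilde O(\sqrt k\,m^{2.49})$ operations, a positive vector within distance $\epsilon$ of a feasible point whose cost is within $\epsilon$ of the minimum.*

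Proof of Theorem 1:
It remains to minimize (1) over $Q$ within $\epsilon/16$. Give each origin $o$ a block, consisting of flows $x^o_a$ and surpluses $r^o_v$ on the part of the network reachable from $o$. One more block contains variables $e_l^+,e_l^-$. All variables are nonnegative, and the constraints are

$$(\text{net inflow of }x^o\text{ at }v)-r^o_v=q^o_v\quad(v\ne o),\qquad \sum_o\ell_{j(l)}(x^o)-e^+_l+e^-_l=\gamma_l .$$

The objective is $\sum_l\alpha_le^+_l$ plus $\epsilon'$ times the sum of all variables. Here $\epsilon'$ is a sufficiently high constant power of $\epsilon/(AR)$.

Conditions (i)–(iii) hold with $k+1$ blocks and $m=\tilde O(A)$. In the dual problem, the multiplier of constraint $l$ lies in $[-\alpha_l-\epsilon',\epsilon']$. Each node potential is at least $-\epsilon'$, and summing along a path from $o$ bounds it from above. So (iv) holds with $\kappa$ polynomial in $AR/\epsilon$.

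Every $x\in Q$ gives a feasible point of polynomial norm. Hence the terms in $\epsilon'$ raise the optimal value by at most $\epsilon/32$ above the minimum over $Q$ of the sum in (1). Apply Theorem 2 with an accuracy $\epsilon''$, and repair the flow of each origin in three steps.

1. Send $A\epsilon''$ further units from $o$ to every reachable node along a tree. Now no node has a deficit.
2. Remove all cycles, by (F6).
3. In reverse topological order, remove the surplus of each node $v\neq o$ by decreasing its incoming flows.

The result is an origin-based flow, obtained in $\tilde O(kA)$ operations. Expression (1) is nondecreasing and has a polynomial Lipschitz constant. Only step 1 increases flows, by at most $A^2\epsilon''$ per arc and origin. Thus an inverse polynomial $\epsilon''$ gives total error at most $\epsilon/16$. □

## 4 The central path

We now prove Theorem 2. Let $N\le km$ be the number of rows of $G$. Products, quotients and functions of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. Unmarked norms are Euclidean or spectral. Until Section 7.2 we treat linear systems and Newton's method as giving exact answers.

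### 4.1 Projections

For a positive vector $w$ let $W=\operatorname{diag}(w)$. Let $\Pi(w)$ and $\Pi_0(w)$ be the orthogonal projections on the ranges of $WG$ and $WE$. Put

$$M=(I-\Pi_0)WC,\qquad H=M^TM,\qquad P=MH^{-1}M^T=\Pi-\Pi_0 .$$

Let $M_o$ consist of the rows of $M$ in block $o$. We never form $M$ or $H$ completely. Note that

$$\langle H(w)t,t\rangle=\min_\pi\|W(Ct+E\pi)\|^2,\tag{3}$$

so $H$ is monotone in $w$. We call a matrix $L$ a *preconditioner at $w$* if $(LL^T)^{-1}$ and $H(w)$ are within constant factors in the semidefinite order. By (3), this property survives a change of $w$ by constant factors.

**Lemma 3**

*(i) Multiplying a vector by $M_o$, by $M_o^T$ or by a diagonal block of $\Pi_0$ takes $\tilde O(m)$ operations.*

*(ii) Given a preconditioner at $w$, applying $P$ or $\Pi$, or solving a system with matrix $G^TW^2G$, takes $\tilde O(m^2)$ operations.*

*(iii) If $\Delta=\ln w'-\ln w$, then $\|\Pi(w')-\Pi(w)\|\le2\|\Delta\|_\infty$ and $\|\Pi(w')-\Pi(w)\|_F\le2\|\Delta\|$. The same holds for $\Pi_0$.*

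*(iv) Let $\Omega$ be diagonal. A change of one entry of $w$ or of $\Omega$ changes $M^T\Omega M$ by a matrix of rank at most two, whose factors can be found in $\tilde O(m)$ operations.*

Proof:
(i) The diagonal blocks of $E^TW^2E$ are symmetric and diagonally dominant, with $O(m)$ nonzero entries. Apply (F1).

(ii) By (i), a product with $H$ costs $\tilde O(km)$. A system with $H$ is solved by logarithmically many preconditioned iterations. The rest is block elimination.

(iii) Along the segment from $\ln w$ to $\ln w'$, the derivative of $\Pi$ is $(I-\Pi)\operatorname{diag}(\Delta)\Pi$ plus its transpose. The same formula holds for $\Pi_0$.

(iv) Let $m_i=M^Te_i$. A change of $\Omega_{ii}$ adds a multiple of $m_im_i^T$. Now multiply $w_i^2$ by $1+\gamma$, and let $v=\Pi_0e_i$. By the Sherman–Morrison formula, the new $M$ is obtained from

$$M-\frac{\gamma}{1+\gamma v_i}\,v\,m_i^T$$

by multiplying row $i$ by $\sqrt{1+\gamma}$. So it equals $M+v'm_i^T$, with $v'$ supported in one block. The factors of the change are $m_i$ and $M^T\Omega v'$, and (i) applies. □

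### 4.2 Consecutive centers

Let $s(z)=c-Gz$. The *center* for $\mu>0$ is the minimizer of

$$\Phi_\mu(z)=-\langle g,z\rangle/\mu-\sum_i\ln s_i(z).$$

Its weights $w=1/s(z)$ satisfy $G^Tw=g/\mu$. We fix

$$b=m^{0.011},\qquad \zeta=10^{-4}b^{-4},\qquad \beta=\pm b/\sqrt{km}.$$

Then $|\beta|\le1/4$ and $\beta^2N\le b^2$. A *long step* goes from the center $z$ for $\mu$ to the center $z^+$ for $\mu^+=\mu/(1+\beta)^2$. Denote their weights by $w$ and $w^+$, and let $U=I-2\Pi(w)$. This matrix is orthogonal.

**Lemma 4**

*(i) We have $\|\ln w^+-\ln w\|\le4b$ and $w^+\ge w/(6b^2)$.*

*(ii) For any vector $y$ put $a=U(y-\beta\mathbf 1)$, $p=\mathbf 1+y+a$ and $q=\mathbf 1+y-a$. If $q>0$, then one linear system with $G^TW^2G$ gives a point $z'$ with $s(z')=s(z)q/(1+\beta)$. The Newton decrement of $\Phi_{\mu^+}$ at $z'$ is at most $\|pq-\mathbf 1\|$.*

Proof:
(i) Let $q=(1+\beta)w/w^+$ and $p=1/q$. The vector $q-(1+\beta)\mathbf 1$ lies in the range of $WG$. The vector $p-(1+\beta)\mathbf 1$ is orthogonal to this range, because $G^TWp=(1+\beta)g/\mu$. Expanding their inner product gives

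$$\sum_i(p_i+q_i-2)=\frac{\beta^2N}{1+\beta}\le2b^2 .$$

Each term is at least $(\ln q_i)^2$. Hence $\|\ln q\|\le\sqrt2\,b$ and $q_i\le4b^2$. Both claims follow, since $|\ln(1+\beta)|\sqrt N\le2b$ and $1+\beta\ge3/4$.

(ii) We have $q-(1+\beta)\mathbf 1=2\Pi(y-\beta\mathbf 1)=WGv$ for some $v$. Take $z'=z-v/(1+\beta)$. Its weights are $w'=(1+\beta)w/q$.

Further, $p-(1+\beta)\mathbf 1=2(I-\Pi)(y-\beta\mathbf 1)$, so $G^TW'(pq)=(1+\beta)G^TWp=g/\mu^+$. Thus the gradient at $z'$ is $G^TW'(\mathbf 1-pq)$, and the decrement equals $\|\Pi(w')(\mathbf 1-pq)\|$. □

## 5 The long step

**Definition 3** *A* model *at $w$ consists of a positive vector $\bar w$ and explicit $d\times d$ matrices $\tilde H$, $L$ such that*

$$\|\ln\bar w-\ln w\|_\infty\le\zeta,\qquad(1-\zeta)H(\bar w)\preceq\tilde H\preceq(1+\zeta)H(\bar w),\qquad LL^T=\tilde H^{-1}.$$

**Theorem 3** *Given a center and a model at its weights, the next center and a preconditioner at $w^+$ can be found with high probability in $\tilde O(m^{2+o(1)})$ operations.*

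The proof occupies this section. Write $\bar M=M(\bar w)$ and

$$\tilde U=I-2\Pi_0(\bar w)-2\bar MLL^T\bar M^T .$$

By Definition 3 and Lemma 3(iii),

$$\|\tilde U-U\|\le8\zeta,\qquad\|\bar ML\|^2\le2.\tag{4}$$

We first compute $a^0=-\beta U\mathbf 1$ by Lemma 3(ii). Note that $\|a^0\|\le b$.

### 5.1 A fixed point problem

Let $\varphi(a)=\sqrt{1+a^2}-1$. In Lemma 4(ii), the equation $y=\varphi(a)$ would give $pq=\mathbf 1$. Put $\hat\varphi=\min\{\varphi,2b^2\}$ and consider the nearby equation

$$y=\hat\varphi(a^0+\tilde Uy).\tag{5}$$

**Lemma 5**

*(i) The right-hand side of (5) is a contraction with factor $1-1/(36b^4)$.*

*(ii) Its fixed point $y^*$ satisfies $\|y^*\|_1\le b^2$.*

*(iii) If $\|y-y^*\|\le\zeta b^2$, then Lemma 4(ii) gives a point $z'$ with decrement less than $0.009$.*

Proof:
(i) Since $(\varphi')^2=1-(1+\varphi)^{-2}$, the Lipschitz constant of $\hat\varphi$ is at most $1-1/(18b^4)$. By (4), $\|\tilde U\|\le1+8\zeta$.

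(ii) Let $a^*=a^0+\tilde Uy^*$ and $Y=\|y^*\|_1$. From $0\le y^*\le\varphi(a^*)$ we get $(y_i^*)^2+2y_i^*\le(a_i^*)^2$. Therefore

$$\|y^*\|^2+2Y\le\|a^*\|^2\le\big(\|y^*-\beta\mathbf 1\|+8\zeta\|y^*\|\big)^2\le(1+8\zeta)\big(\|y^*\|^2+Y/2+b^2\big)+9\zeta\|y^*\|^2 .$$

As $\|y^*\|^2\le2b^2Y$, this yields $2Y\le0.51\,Y+1.001\,b^2$. So $Y\le b^2$.

(iii) By (ii), $y^*=\varphi(a^*)$. Hence the vectors $p^*,q^*=\mathbf 1+y^*\pm a^*$ satisfy $p^*q^*=\mathbf 1$, and their entries lie in $[1/(4b^2),4b^2]$.

For $a=a^0+Uy$, inequality (4) gives $\|a-a^*\|\le9\zeta b^2$. So $p$ and $q$ are within $10\zeta b^2$ of $p^*$ and $q^*$. Consequently $\|p/p^*-\mathbf 1\|$ and $\|q/q^*-\mathbf 1\|$ are at most $40\zeta b^4=0.004$. Thus $q>0$ and $\|pq-\mathbf 1\|<0.009$. □

### 5.2 A sparse iteration

Put

$$\theta=\frac{\zeta}{300b^3},\qquad n_*=\lceil72b^4\ln(2/\zeta)\rceil,\qquad r=\lceil c_0b^{22}\ln\nu\rceil,$$

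where $c_0$ is a large constant. Thus $\theta$ is of order $b^{-7}$. Draw independent $d\times r$ matrices $S_0,\dots,S_{n_*-1}$ with independent $N(0,1/r)$ entries, and let $Z_n=LS_n$. Starting from $y_0=0$, define

$$t_n=Z_nZ_n^T\bar M^Ty_n,\qquad\hat a_n=a^0+y_n-2\Pi_0(\bar w)y_n-2\bar Mt_n,$$

$$(y_{n+1})_i=\begin{cases}\hat\varphi((\hat a_n)_i),&\text{if }|(\hat a_n)_i|>\theta,\\0,&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 6** *With high probability $\|y_{n_*}-y^*\|\le\zeta b^2$, every $y_n$ has $O(b^{18})$ nonzero entries, and $\|\bar Mt_n\|^2=O((1+m/r)\,b^4)$ for all $n$.*

Proof:
Let $a_n=a^0+\tilde Uy_n$ and $D_n=\|y_n-y^*\|$. We have $D_0\le b^2$. Assume inductively that $D_n\le2b^2$.

The vector $v=L^T\bar M^Ty_n$ has norm $O(b^2)$ and is independent of $S_n$. Moreover,

$$\hat a_n-a_n=-2\bar ML(S_nS_n^T-I)v .$$

Apply (F3) to $v$ and to each row of $\bar ML$. With high probability,

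$$\|\hat a_n-a_n\|_\infty\le\theta/2.\tag{7}$$

Also $\|\bar Mt_n\|^2\le2\|S_n\|^2\|S_n^Tv\|^2=O((1+m/r)b^4)$, again by (F3).

Consider an entry $a$ of $a_n$ and the corresponding entry $\hat a$ of $\hat a_n$. If (6) keeps it, then $|a|\ge\theta/2$ and $|\hat a|\le2|a|$. The slope of $\hat\varphi$ between these points is then at most $\min\{1,2|a|\}$ in modulus. If (6) drops it, then $|a|\le3\theta/2$ and $\varphi(a)\le a^2/2\le\theta|a|$. In both cases,

$$|(y_{n+1})_i-\hat\varphi(a)|\le\theta\min\{1,|a|\}.$$

Since $\min\{1,a^2\}\le3\varphi(a)$, Lemma 5(ii) gives $\|\min\{\mathbf 1,|a^*|\}\|\le2b$. Hence $\|\min\{\mathbf 1,|a_n|\}\|\le2b+2D_n$. By Lemma 5(i),

$$D_{n+1}\le\Big(1-\frac1{36b^4}\Big)D_n+\theta(2b+2D_n)\le\Big(1-\frac1{72b^4}\Big)D_n+2\theta b .$$

Therefore $D_{n+1}\le b^2e^{-(n+1)/(72b^4)}+0.48\,\zeta b^2$. This closes the induction and proves the first claim.

Finally, the number of entries kept is at most $4\|a_n\|^2/\theta^2=O(b^{18})$. □

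Evaluating $\hat a_n$ in every block would cost $\tilde O(km)$ per iteration, which is too much. The next lemma avoids this.

**Lemma 7** *With high probability, all $n_*$ iterations (6) can be carried out in $\tilde O(m^{2+o(1)})$ operations in total.*

Proof:
For each block $o$ draw a Gaussian matrix $K_o$ with $O(\log\nu)$ rows. By (F3), it can be scaled to preserve the norm of any fixed vector within a factor $2$, with high probability. All matrices $K_o\bar M_o$ are computed in $\tilde O(km)$ operations by Lemma 3(i).

Next compute all $Z_n=LS_n$ and all $K_o\bar M_oZ_n$. Together the matrices $S_n$ have

$$n_*r=\tilde O(b^{26})=\tilde O(m^{0.286})$$

columns. By (F2), both products take $\tilde O(m^{2+o(1)})$ operations.

In iteration $n$, the vector $\bar M^Ty_n$ involves $O(b^{18})$ blocks. From it we obtain $Z_n^T\bar M^Ty_n$, then $t_n$ and all the vectors $K_o\bar M_ot_n$, in $\tilde O(mr)$ operations. We evaluate $\hat a_n$ only in the blocks $o$ for which at least one of the following holds:

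- $y_n$ has a nonzero entry in the block;
- $a^0$ has an entry of modulus greater than $\theta/2$ in the block;
- $\|K_o\bar M_ot_n\|>\theta/8$.

The sequence defined by (6) does not depend on the $K_o$. Hence, with high probability, the $K_o$ preserve the norms of all its vectors $\bar M_ot_n$ within a factor $2$. On this event every omitted block has $\|\bar M_ot_n\|\le\theta/4$, so its entries of $\hat a_n$ are at most $\theta$ in modulus. By induction on $n$, the computation reproduces (6) exactly.

By Lemma 6, the number of blocks evaluated is

$$O\big(b^{18}+b^2\theta^{-2}+(1+m/r)\,b^4\theta^{-2}\big)=O(m/b^4).$$

Each costs $\tilde O(m)$, and there are $\tilde O(b^4)$ iterations. □

### 5.3 Return to the path

Proof of Theorem 3:
Lemmas 4–7 give a point $z'$ with decrement less than $0.01$. To apply Newton's method we need a preconditioner at its weights $w'$. By (F5), $\|\ln w'-\ln w^+\|\le0.1$. So, by Lemma 4(i), only $O(b^2)$ indices satisfy $|\ln w_i'-\ln w_i|>1$.

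Let $\hat w$ equal $w'$ at these indices and $\bar w$ elsewhere. Then $\hat w$ is within constant factors of $w'$, and $\hat w\ge\bar w/(10b^2)$. Put

$$\hat H=\tilde H+H(\hat w)-H(\bar w).$$

By (3), $H(\bar w)\preceq100b^4H(\hat w)$. Hence

$$\pm\big(\hat H-H(\hat w)\big)\preceq\zeta H(\bar w)\preceq0.01\,H(\hat w).$$

The difference $\hat H-\tilde H$ has rank $O(b^2)$, and Lemma 3(iv) with $\Omega=I$ gives its factors. Lemma 8 of the Appendix then gives a factor of $\hat H^{-1}$ in $m^{2+o(1)}$ operations. By (F5), this factor is a preconditioner at all Newton iterates and at $w^+$. Each Newton step costs $\tilde O(m^2)$ by Lemma 3(ii). □

## 6 Updating the model

A model is too expensive to build afresh after every long step. We obtain most models by correcting earlier ones.

**Theorem 4** *Let $w^0,w^1,\dots$ be the weights of $\tilde O(\sqrt{km}/b)$ consecutive centers. Suppose that they are presented one at a time, each with a preconditioner. Then models at all of them can be computed as they arrive, with high probability, in $\tilde O(\sqrt k\,m^{2.489+o(1)})$ operations in total.*

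Proof:
Let $j_0$ be a power of two in $[\sqrt m/b,\,2\sqrt m/b]$. Call an index $j$ a *root* if $j_0$ divides it. Otherwise let $2^e$ be the largest power of two dividing $j$, call $j^-=j-2^e$ the *parent* of $j$, and put $B=2^eb\le\sqrt m$. Every index reaches a root through at most $\lambda=\lceil\log_2\nu\rceil$ parents. The model at $j$ is computed from the stored model at $j^-$.

**1. Weights.** At a root let $\bar w^j=w^j$. Otherwise let $\Delta=\ln w^j-\ln w^{j^-}$. By Lemma 4(i), $\|\Delta\|\le4B$. Draw $\chi$ uniformly from $[1/2,1]$, and obtain $\ln\bar w^j$ from $\ln\bar w^{j^-}$ by adding those entries of $\Delta$ whose modulus exceeds $\chi\zeta/\lambda$.

This changes $\tilde O(B^2/\zeta^2)$ entries. Each generation adds at most $\zeta/\lambda$ to the error, so $\|\ln\bar w^j-\ln w^j\|_\infty\le\zeta$.

**2. Scores.** Let $\sigma^j_i=P(\bar w^j)_{ii}+1/N$. These numbers sum to $d+1$. Since $P_{ii}=\|Pe_i\|^2$, Lemma 3(iii) gives

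$$\sum_i\Big(\sqrt{\sigma^j_i}-\sqrt{\sigma^{j^-}_i}\Big)^2\le\big\|P(\bar w^j)-P(\bar w^{j^-})\big\|_F^2=O(B^2).\tag{8}$$

Apply $P(\bar w^j)$ to $\tilde O(1)$ new Gaussian vectors, using the given preconditioner. By (F3) we obtain, in $\tilde O(m^2)$ operations and with high probability, estimates satisfying

$$\sigma_i^j\le\hat\sigma^j_i\le(1+1/\lambda)\,\sigma_i^j .$$

**3. Sample.** Each row $i$ carries a stored score $\bar\sigma_i$ and a multiplier $\omega_i$. To *resample* the row, set $\bar\sigma_i=\hat\sigma_i^j$ and

$$\pi_i=\min\{1,\ c_0\,\bar\sigma_i\,\zeta^{-2}\ln\nu\}.$$

Then, using a new random number, let $\omega_i=1/\pi_i$ with probability $\pi_i$ and $\omega_i=0$ otherwise.

At a root, resample every row. At any other index, draw $\chi'$ uniformly from $[2,3]$ and resample the rows with

$$\hat\sigma^j_i>(1+\chi'/\lambda)\max\{\hat\sigma_i^{j^-},\bar\sigma_i\},\tag{9}$$

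where $\bar\sigma_i$ is the value stored at $j^-$. The other rows inherit $\bar\sigma_i$ and $\omega_i$ from $j^-$. With $\Omega=\operatorname{diag}(\omega)$, define

$$\tilde H^j=M(\bar w^j)^T\,\Omega\,M(\bar w^j).$$

**4. Correctness.** The centers are determined by the data. So the weights, the estimates and the decisions (9) are independent of the random numbers which determine the $\omega_i$. Condition on the former. At each index, the $\omega_i$ are then independent and have mean one. By (9) and induction over the generations,

$$\sigma^j_i\le\hat\sigma_i^j\le(1+3/\lambda)^{\lambda}\,\bar\sigma_i\le21\,\bar\sigma_i .$$

Thus (F4) shows that, with high probability, $\tilde H^j$ satisfies Definition 3.

**5. Cost.** A row satisfying (9) has $\sigma_i^j\ge(1+1/(2\lambda))\sigma_i^{j^-}$. Hence $\sigma_i^j$ is at most $O(\lambda^2)$ times its term in (8), and the new probabilities of these rows sum to $\tilde O(B^2/\zeta^2)$. By (9), their old probabilities are no larger. So, with high probability, only $\tilde O(B^2/\zeta^2)$ multipliers change.

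By Lemma 3(iv), $\tilde H^j-\tilde H^{j^-}$ is a sum of $\tilde O(B^2b^8)$ matrices of rank at most two, each found in $\tilde O(m)$ operations. Write $B=m^x$, where $0.011\le x\le0.5$. By Lemma 8, the new model costs

$$\tilde O\big(m^{\psi(2x+0.088)+o(1)}\big),$$

where $\psi$ is the function in (F2). At a root we compute the $\tilde O(mb^8)$ sampled rows, form $\tilde H^j$ and factor it. This costs the same amount with $x=0.5$.

There are $\tilde O(\sqrt k\,m^{0.5-x})$ indices with a given $B$, and $\tilde O(\sqrt k)$ roots. The function $0.5-x+\psi(2x+0.088)$ is convex. It equals $2.489$ at $x=0.011$ and $2.461$ at $x=0.5$. Summing over the $O(\log m)$ values of $B$ proves the theorem. □

## 7 The complete method

### 7.1 Start and termination

Proof of Theorem 2:
Let $g_0=G^T(1/c)$. With $g_0$ in place of $g$, the point $z=0$ is the center for $\mu=1$.

We need a first preconditioner. Give weight $\|C\|_F$ to the rows $(0\ \ I)$ and weight $1$ to the others. By (3), $H$ is then within a factor $2$ of $\|C\|_F^2I$. Move the weights to $1/c$ in $O(\log\nu)$ stages, changing each by a factor of at most $2$ per stage. At each stage perform the root construction of Section 6, with the previous factor as preconditioner. This costs $\tilde O(m^{2.461+o(1)})$.

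Next make long steps with $\beta<0$ until $\mu\ge200\kappa\|g-g_0\|$. At the last center, the gradient of $\Phi_\mu$ for the true $g$ is $(g_0-g)/\mu$. The unit ellipsoid of the Hessian lies in a ball of radius $\kappa$, by (F5). So the decrement is at most $0.005$, and Newton's method brings us to the true center.

Then make long steps with $\beta>0$ until $\mu\le\epsilon/N$. The vector $\xi=\mu w$ is positive and feasible for (2), and its duality gap is $N\mu\le\epsilon$.

Each of the two paths takes $\tilde O(\sqrt{km}/b)$ long steps. By Theorems 3 and 4, the total cost is $\tilde O(\sqrt k\,m^{2.489+o(1)})$, which is $\tilde O(\sqrt k\,m^{2.49})$. It remains to account for inexact solutions.

### 7.2 Inexact solutions

At every center,

$$\langle c,w\rangle=N+\langle g,z\rangle/\mu,$$

with $g_0$ in place of $g$ on the first path. By Definition 2(iv), all weights therefore lie between $\nu^{-O(1)}$ and $\nu^{O(1)}$. The same holds for the eigenvalues of $E^TW^2E$, which is a grounded Laplacian. It also holds for those of $H$, because of the rows $(0\ \ I)$.

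Hence every linear system and every center can be computed with error $\nu^{-c_1}$, for any constant $c_1$, at the price of logarithmic factors. We check that these errors do no harm.

*Long steps.* The errors are absorbed in (4), (7) and the tests of Lemma 7, all of which can be met with a margin. Inequality (7) is established anew from the computed $y_n$, so the errors do not compound. The values obtained in an evaluated block still do not depend on the $K_o$. The point $z'$ moves by $\nu^{O(1)-c_1}$, which keeps its decrement below $0.01$. Newton's method then gives the next center with error $\nu^{-c_1}$, whatever the earlier errors were.

*Models.* Compare the computation of Section 6 with the exact one which uses the same random numbers. Suppose that all comparisons have agreed so far. Each weight, estimate and matrix $\tilde H^j$ is a sum of polynomially many terms. Each term is obtained from the centers or the current weights by a bounded number of polynomially conditioned operations. So these quantities differ from their exact values by $\nu^{O(1)-c_1}$.

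Every comparison, including the drawing of $\omega_i$, is made against an independent random threshold of density at most $\nu^{O(1)}$. For large $c_1$, all comparisons therefore agree with high probability. The factor $L$ is computed exactly from the computed $\tilde H^j$.

Finally, the computed $\mu w$ is positive and within $\epsilon$ of its exact value. □

## 8 Applications

### 8.1 Signalized intersections

De Palma and Nesterov (1998, Section 7.1) let each traffic light minimize the waiting time at its own node. They obtain the equilibrium by minimizing

$$\sum_a\int_0^{x_a}tt_a(s)\,ds+\frac12\sum_v\Big(\sum_{a\text{ entering }v}\frac{x_a}{\sqrt{s_a}}\Big)^2,$$

where $tt_a$ is the travel time and $s_a$ the exit capacity of arc $a$. Take one load for each arc and one for each node, the latter with $\tau(\ell)=\ell$. The vectors $h_j$ have $2A$ nonzero entries in all. Thus Theorem 1 covers this nonseparable model whenever parts b) and c) of Assumption 1 hold.

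### 8.2 Tolls and system optimum

A nonnegative nondecreasing step toll can be added to any delay function. The bound does not depend on the number of its steps.

The social cost is $\langle T(x),x\rangle=\sum_j\ell_j\tau_j(\ell_j)$. Suppose that the functions $\ell\,\tau_j(\ell)$ are convex and that their right derivatives satisfy Assumption 1. Then Theorem 1, applied to these derivatives, finds a system optimum within $\epsilon$ at the same cost.

### 8.3 Limited capacities

Consider the travel time $\max\{\bar{tt},\ \delta Lx/(L-lx)\}$ of de Palma and Nesterov (1998, Section 7.3), in their notation. For it, Assumption 1c) asks that the demand can be routed with some margin below the capacities $L/l$. Only the logarithm of this margin enters the bound. Hard capacities are covered as well.

**Corollary 1** *Consider a feasible minimum-cost multicommodity flow problem with $A$ arcs, $k$ distinct sources and any number of source-sink pairs. Let the arc costs be common to all commodities, and let the costs, the capacities and the total demand lie in $[0,R]$, where $R\ge2$. In $\tilde O(\sqrt k\,A^{2.49})$ operations one can find, with probability at least $0.99$, a flow which meets all demands, exceeds no capacity by more than $\epsilon$, and costs at most the optimum plus $\epsilon$.*

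Proof:
Let $\tau_a$ equal the cost of arc $a$ up to its capacity plus $\epsilon$, and $+\infty$ beyond. Assumption 1 holds with $\max\{R,1/\epsilon\}$ in place of $R$. □

## 9 Conclusion

Under Assumption 1, a normal equilibrium can be computed to high accuracy in subcubic time, whatever the number of O/D pairs. Jumps and singularities of the delay functions cost only logarithmic factors.

The result concerns complexity rather than practice. It relies on fast rectangular matrix multiplication, it counts real operations rather than bits, and its gain in the exponent is small when $k$ is close to $A$. We have not treated elastic demand or cost operators without a potential. It remains open how far the exponent can be lowered towards $2$, which corresponds to the size of the trip table.

## 10 Appendix. Standard tools

**(F1)** A symmetric diagonally dominant system with $O(m)$ nonzero entries can be solved with relative error $\delta$ in the energy norm, and with failure probability $\delta$, in $m\log^{O(1)}(m/\delta)$ operations [25].

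**(F2)** Let $\psi$ be the convex function which equals $2$ on $[0,0.31]$, is linear on $[0.31,1]$, and equals $1.373+x$ for $x\ge1$. A matrix product with dimensions $m,m,m^x$, in any order, takes $m^{\psi(x)+o(1)}$ operations [13, 14, 19]. For $x\le1$, the same bound covers the QR factorization of an $m\times m^x$ matrix, and the Cholesky factorization and inversion of a matrix of order $m^x$ [8].

**(F3)** Let $S$ be an $n\times r$ matrix with independent $N(0,1/r)$ entries. For fixed $u,v$ and $0<\delta<1$,

$$|\langle S^Tu,S^Tv\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|,$$

except with probability $4e^{-\delta^2r/8}$. Also $\|S\|\le2+\sqrt{n/r}$, except with probability $e^{-r/2}$ [28, Chapters 2 and 6].

**(F4)** Let $M$ have $d$ independent columns, and let $P$ be the orthogonal projection on its range. Let independent variables $\omega_i$ equal $1/\pi_i$ with probability $\pi_i$ and zero otherwise, where $\pi_i\ge\min\{1,3\zeta^{-2}P_{ii}\ln(2d/\delta)\}$ and $0<\zeta<1$. Then, with probability at least $1-\delta$ [24, 26],

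$$(1-\zeta)M^TM\preceq M^T\operatorname{diag}(\omega)M\preceq(1+\zeta)M^TM .$$

**(F5)** The Newton decrement of $\Phi_\mu$ is the norm of its gradient in the metric of the inverse Hessian. If it is at most $0.01$ at a point, then Newton's method converges quadratically from that point. This point and all iterates satisfy $\|\ln s-\ln s^*\|\le0.1$, where $s^*$ is the slack at the center. At every interior point, the unit ellipsoid of the Hessian lies in the polytope $\{z:Gz\le c\}$ [21, Chapter 4].

**(F6)** A flow on $A$ arcs can be made acyclic in $O(A\log A)$ operations, without increasing any arc flow or changing any net inflow [23].

**Lemma 8** *Let $\tilde H$ and $L$ be given, with $LL^T=\tilde H^{-1}$. Let $\tilde H'\succ0$ differ from $\tilde H$ by a sum of $O(m^x)$ symmetric matrices of rank at most two, given in factored form. Then $\tilde H'$ and a matrix $L'$ with $L'L'^T=(\tilde H')^{-1}$ can be computed in $m^{\psi(x)+o(1)}$ operations.*

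Proof:
Write $\tilde H'=\tilde H+V\Sigma V^T$, where $\Sigma$ has diagonal blocks of order at most two. One matrix product gives $\tilde H'$. If $V$ has at least $d$ columns, factor $\tilde H'$ directly.

Otherwise, a QR factorization gives a matrix $Y$ with $O(m^x)$ orthonormal columns whose range contains that of $X=L^TV$. The matrix $L^T\tilde H'L=I+X\Sigma X^T$ is the identity on the orthogonal complement of this range. Compute the Cholesky factorization $Y^T(I+X\Sigma X^T)Y=FF^T$, and put

$$L'=L+LY(F^{-T}-I)Y^T .$$

Then $L'^T\tilde H'L'=I$. Every operation is covered by (F2). □
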